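# Fast learning rates beyond the Bernstein power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the smoothness of the risk affects the best learning rate attainable at each fixed distribution when losses may be heavy-tailed. We assume that (i) the loss is Lipschitz in $L^r$ with respect to a finite-dimensional parameter, and (ii) the risk grows at least like the $m$-th power of the distance to its minimizers. For $r=2$, these are the conditions used by Dinh et al. to verify their multi-scale Bernstein condition, and they correspond to the rate $n^{-m/(2m-2)}$. We find the optimal exponent for every Hölder smoothness $s$ of the risk, every $m\ge2$, every $r\in(1,2]$ and every dimension. For $r=2$ and even $m\ge4$, the Bernstein rate cannot be improved if $s\le m$, while the rate $1/n$ is attainable exactly when $s\ge m+1$. We apply the result to $k$-means clustering, including sources on which empirical risk minimization is provably slower.

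## 1 Introduction

Fast learning rates are usually explained by a Bernstein condition: if the second moment of the excess loss is bounded by the $\gamma$-th power of its mean, one expects the rate $n^{-1/(2-\gamma)}$. Dinh et al. (2016) carried this principle to heavy-tailed losses with several risk minimizers. They verify their multi-scale Bernstein condition from the shape of the risk. A minimizer around which the risk grows with order $m$ contributes the power $\gamma=2/m$, and the flattest minimizer determines their bound.

Later work weakened the tail assumptions (Grünwald and Mehta, 2020) and replaced empirical risk minimization (ERM) by robust procedures (Chinot et al., 2020; Mathieu and Minsker, 2021). These advances do not remove the cost of flatness. The rate $n^{-m/(2m-2)}$ is minimax under growth of order $m$ (Ramdas and Singh, 2013), and it approaches the slow rate as $m$ increases.

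A minimax bound, however, lets the distribution change with $n$. We ask what happens when the distribution is unknown but fixed: *how many derivatives must the risk have before the Bernstein power stops limiting the rate?* For square-integrable increments and even $m$, the answer is the following in every dimension.

| Smoothness of the risk | Optimal rate |
|---|---|
| $s\le m$ | $n^{-m/(2m-2)}$, up to logarithms |
| $m<s<m+1$ | $n^{-m(s-m+1)/(2s-2)}$ |
| $s\ge m+1$ | $n^{-1}$ |

The whole transition takes place within one derivative. The upper bounds hold with exponential confidence, and need neither convexity, nor an envelope, nor isolated minimizers.

In one variable the mechanism is elementary: a minimum of order $m$ is a simple zero of the $(m-1)$-th derivative. In several variables, degenerate minima have no finite classification, and different curved directions must be located with different accuracies. Our main tool is an elimination procedure that finds these directions without losing smoothness from one step to the next.

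## 2 Mathematical framework

Let $\mathcal F\subset\mathbb R^D$ be compact, and let $Z_1,\dots,Z_n$ be independent copies of $Z\sim P$. The losses $\ell(f)=\ell(Z,f)$ are integrable. We write $R(f)=\mathbb E\ell(f)$ for the risk, $\mathcal E=R-\min_{\mathcal F}R$ for the excess risk, and $\mathcal F^*$ for the set of minimizers.

For $s>0$, put $q=\lceil s\rceil-1$. A function is $C^s$, with norm at most $A$, if its derivatives of order at most $q$ are bounded by $A$ and those of order $q$ are $(s-q)$-Hölder with constant $A$. Taylor polynomials always have degree $q$.

**Assumption 2.1 (Increments).** For some $r\in(1,2]$ and $L>0$, $\|\ell(f)-\ell(f')\|_{L^r(P)}\le L\|f-f'\|$ for all $f,f'\in\mathcal F$.

**Assumption 2.2 (Growth).** For some real $m\ge2$ and $c>0$, $\mathcal E(f)\ge c\operatorname{dist}(f,\mathcal F^*)^m$ for all $f\in\mathcal F$.

**Assumption 2.3 (Smoothness).** For some $s\ge1$, the risk is $C^s$ on an open ball $U\subset\mathcal F$ that meets $\mathcal F^*$.

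When $r=2$ and $\mathcal F^*$ is finite, the first two assumptions give the multi-scale Bernstein condition with powers $2/m$ on the Voronoi cells of $\mathcal F^*$. The third concerns only the risk, so the losses need not be differentiable.

Let $\alpha=1-1/r$, let $\bar m$ be the largest even integer not exceeding $m$, and define

$$
\kappa=\begin{cases}\dfrac m{m-1},& s\le m,\\[2mm]
\min\Big\{2,\ \dfrac{\bar m(s-\bar m+1)}{s-1}\Big\},& s>m.\end{cases}
$$

We will show that the optimal exponent is $\alpha\kappa$. Since $\bar m(s-\bar m+1)-2(s-1)=(\bar m-2)(s-\bar m-1)$, this gives the table above. Rates are understood as in Antos and Lugosi (1998) and Bousquet et al. (2021): the learner does not depend on $P$, but the constant in its bound may.

Two tools are used repeatedly. The first is the equivalence of norms on polynomials of bounded degree. Such a polynomial is $O(w^t)$ on the ball $\|y\|\le w$ if and only if the coefficient of each monomial $y^\mu$ is $O(w^{t-|\mu|})$. The bound then holds on every ball $\|y\|\le O(w)$, and each differentiation costs a factor $1/w$.

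The second is the median-of-means bound (see Bubeck et al., 2013).

**Lemma 2.1.** *Let $\hat\mu$ be the median of the averages over $b\le n$ disjoint blocks of $\lfloor n/b\rfloor$ independent copies of $V$. For an absolute constant $C$, with probability at least $1-e^{-b/8}$,*
$$|\hat\mu-\mathbb EV|\le C\|V\|_{L^r}(b/n)^{\alpha}.$$

## 3 Optimal learning rates with smooth risks

We first sort Taylor polynomials into countably many compact sets. Within each set, two polynomials that are statistically hard to distinguish turn out to have nearly interchangeable minimizers. The learner identifies a correct set from the data and fits the risk within it. We then prove a matching lower bound.

### 3.1 Preliminaries

Assume $s>m$ until the end of Section 3.2.

The *order* $\operatorname{ord}c$ of a polynomial $c$ is the lowest degree of its monomials, with $\operatorname{ord}0=\infty$. A *marked family* is a finite family of polynomials $c_a$ with integer marks $e_a\ge0$. Its order is
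$$d=\min_a\,(e_a+\operatorname{ord}c_a).$$
The family is *proper* if all its marks are smaller than $d$. Its members then vanish at the origin.

**Elimination step.** Take a proper family of finite order $d$. Choose an index $a_0$ and a multi-index $\mu$ with $e_{a_0}+|\mu|=d$ such that the *pivot* $\partial^\mu c_{a_0}(0)$ is nonzero. Choose a variable occurring in $\mu$, call it $y_1$, and write $y=(y_1,\bar y)$ and $\partial^\mu=\partial_1\partial^{\mu'}$.

The polynomial $F=\partial^{\mu'}c_{a_0}$ satisfies $F(0)=0$ and $\partial_1F(0)\ne0$. Let $\phi(\bar y)$ be the Taylor polynomial of the implicit solution of $F=0$, so that
$$\phi(0)=0,\qquad F(\phi(\bar y),\bar y)=O(\|\bar y\|^{q+1}).\tag{3.1}$$
If $y_1$ is the only variable, $\phi=0$. Expand
$$c_a(\phi(\bar y)+x,\bar y)=\sum_{j\ge0}x^jc_{a,j}(\bar y).\tag{3.2}$$
The new family consists of those $c_{a,j}$ with $e_a+j<d$, marked by $e_a+j$. Since $j+\operatorname{ord}c_{a,j}\ge\operatorname{ord}c_a$, it has order at least $d$ and is proper.

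**Runs.** Let $T$ be a polynomial in $p$ variables, of degree at most $q$ and order at least $2$. A *run* starts from the single polynomial $T$ with mark $0$, and performs steps as long as the order is at most $m$. A proper family in no variables is zero, so the run stops after $N\le p$ steps. The orders at these steps satisfy
$$2\le d_1\le\dots\le d_N\le m.$$
The *type* $\tau$ of the run is the list of these orders and of the choices made. Number the variables in the order of elimination and put
$$x_i(y)=y_i-\phi_i(y_{i+1},\dots,y_p),\qquad i\le N.$$
For $v\in\mathbb R^{p-N}$, let $\Phi(v)$ be the point with last coordinates $v$ at which $x_1,\dots,x_N$ vanish.

For an integer $A\ge1$, let $\mathcal K(\tau,A)$ be the set of such polynomials $T$, with coefficients bounded by $A$, that admit a run of type $\tau$ with all pivots at least $1/A$ in absolute value. These countably many sets cover all $T$. The next two lemmas are proved in the Appendix.

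**Lemma 3.1.**

(a) *$\mathcal K(\tau,A)$ is compact, and the polynomials produced by its runs have uniformly bounded degrees and coefficients.*

(b) *$T\circ\Phi$ has order greater than $m$.*

(c) *If $T(y)\ge c'\|y\|^m$ near $0$ for some $c'>0$, then $N=p$ and all $d_i\le\bar m$.*

For a confidence parameter $\delta\in(0,1/2]$, put
$$\nu=\frac{\log(1/\delta)}n,\qquad \eta=\nu^\alpha,\qquad \epsilon=\eta\log(1/\nu),$$
and fix a minimal $\nu$-net $\mathcal F_\nu\subset\mathcal F$.

**Lemma 3.2.** *Under Assumption 2.1 alone, one can compute from the first half of the sample a function $\hat\Delta$ such that, if $\nu\le\nu_0(L,r,\mathcal F)$, then with probability at least $1-\delta/2$,*
$$|\hat\Delta(f,f')-\mathcal E(f)+\mathcal E(f')|\le\epsilon(\|f-f'\|+\epsilon)\qquad\forall f,f'\in\mathcal F.\tag{3.3}$$

### 3.2 Local analysis of the risk

On a ball of radius $w=\eta^{1/(s-1)}$, the estimation error $\eta w$ equals the Taylor remainder $w^s$. The following theorem shows what this accuracy reveals about the minimizer.

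**Theorem 3.1 (Local analysis).** *Fix $\tau$, $A$ and $K>0$. There are $C,w_0>0$ with the following property. Suppose that $T,\tilde T\in\mathcal K(\tau,A)$, $0<w\le w_0$, $\|z\|\le Kw$, and*
$$|T(y)-\tilde T(y-z)|\le Kw^s\qquad\text{for }\|y\|\le w.$$
*Then the functions $x_i$ of the run on $T$ satisfy*
$$|x_i(z)|\le Cw^{s-d_i+1},\qquad i\le N.\tag{3.4}$$
*If $N=p\ge1$, then also*
$$\|z\|\le Cw^{s-d_p+1},\qquad |T(z)|\le C\max_i w^{d_i(s-d_i+1)}.\tag{3.5}$$

*Proof.* Tildes refer to the run on $\tilde T$. All estimates are on balls of radius $O(w)$, and they are uniform by Lemma 3.1(a). We show that at every stage
$$c_a(y)-\tilde c_a(y-z)=O(w^{s-e_a})\qquad\text{for all }a,\tag{3.6}$$
where $y$ and $z$ retain only the coordinates not yet eliminated. This holds initially. Suppose that it holds before a step of order $d$.

The polynomial $F$ is obtained from $c_{a_0}$ by $d-e_{a_0}-1$ differentiations. Therefore
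$$F(y)-\tilde F(y-z)=O(w^{s-d+1}).$$
Put $\psi(\bar y)=z_1+\tilde\phi(\bar y-\bar z)$. Both $\phi$ and $\psi$ are $O(w)$. By (3.1) for the two runs, and since $q+1\ge s$, both $F(\phi(\bar y),\bar y)$ and $F(\psi(\bar y),\bar y)$ are $O(w^{s-d+1})$. For small $w$ we have $|\partial_1F|\ge1/(2A)$ between these two points. Hence
$$\phi(\bar y)-\psi(\bar y)=O(w^{s-d+1}).\tag{3.7}$$
Taking $\bar y=\bar z$ gives (3.4) for this step.

Each $c_a$ has order at least $d-e_a\ge1$, so $\partial_1c_a=O(w^{d-e_a-1})$. This factor exactly compensates for the loss in (3.7):
$$
\begin{aligned}
c_a(\phi(\bar y)+x,\bar y)&=c_a(\psi(\bar y)+x,\bar y)+O(w^{s-e_a})\\
&=\tilde c_a(\tilde\phi(\bar y-\bar z)+x,\bar y-\bar z)+O(w^{s-e_a}).
\end{aligned}
$$
The second line uses (3.6). Comparing the coefficients of $x^j$ gives
$$c_{a,j}(\bar y)-\tilde c_{a,j}(\bar y-\bar z)=O(w^{s-e_a-j}),$$
which is (3.6) for the new family. This proves (3.4).

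Now let $N=p$ and $h_i=w^{s-d_i+1}$, so that $h_1\le\dots\le h_p\le1$. The relations $z_i=x_i(z)+\phi_i(z_{i+1},\dots,z_p)$, used for $i=p,\dots,1$, give $\|z\|=O(h_p)$.

Finally, expand $T(z)$ by (3.2), expand the retained coefficients again, and continue. A term discarded at step $i$ is a bounded multiple of $x_1(z)^{j_1}\cdots x_i(z)^{j_i}$ with $j_1+\dots+j_i\ge d_i$. It is therefore $O(h_i^{d_i})$. The coefficients retained after step $p$ are zero, and (3.5) follows. ∎

The same theorem reduces an arbitrary set of minimizers to an isolated one. A *rational box* is a product of closed intervals with rational endpoints, some of which may be single points. Interiors and derivatives on a box are taken within its affine span.

**Lemma 3.3.** *Under Assumptions 2.2 and 2.3, there are a rational box $B\subset U$, a minimizer $u^\circ$ in its interior, and $c'>0$ such that $\mathcal E(u)\ge c'\|u-u^\circ\|^m$ on $B$.*

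*Proof.* For $u\in\mathcal F^*\cap U$, let $T_u$ be the Taylor polynomial of $y\mapsto\mathcal E(u+y)$. It has order at least $2$ and depends continuously on $u$. By Baire's theorem there are $\tau$, $A$ and a closed ball $V\subset U$, centered at a minimizer $u_0$, such that $T_u\in\mathcal K(\tau,A)$ for all $u\in\mathcal F^*\cap V$. Let $\Pi$ be the projection onto the coordinates that $\tau$ does not eliminate.

Take $V$ small, let $u\neq u'$ belong to $\mathcal F^*\cap V$, and put $z=u'-u$ and $w=\|z\|$. For $\|y\|\le w$, both $T_u(y)$ and $T_{u'}(y-z)$ equal $\mathcal E(u+y)+O(w^s)$. The triangular form of the $x_i$ and (3.4) give
$$\|z\|\le C\|\Pi z\|+C\|z\|^{s-m+1}.$$
Since $s>m$, after shrinking $V$ again we have
$$\|u'-u\|\le C\|\Pi u'-\Pi u\|\qquad\forall u,u'\in\mathcal F^*\cap V.\tag{3.8}$$

Let $Y=\Pi(\mathcal F^*\cap V)$, a compact set. For a minimizer $u$ in the interior of $V$, Lemma 3.1(b) gives $\mathcal E(u+\Phi(v))=o(\|v\|^m)$ as $v\to0$. By the growth assumption, $u+\Phi(v)$ is within $o(\|v\|)$ of a minimizer. Thus
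$$\operatorname{dist}(\Pi u+v,Y)=o(\|v\|).\tag{3.9}$$

It follows that $Y$ contains a neighborhood of $\Pi u_0$. Indeed, suppose that $\xi\notin Y$ is close to $\Pi u_0$, and let $\Pi u$ be a point of $Y$ nearest to $\xi$. By (3.8), $u$ is interior to $V$. For $v=t(\xi-\Pi u)$ with $0<t<1$, the distance in (3.9) equals $\|v\|$, a contradiction.

We can therefore choose a minimizer $u^\circ$ interior to $V$ with $\Pi u^\circ$ rational. Let $B$ be a small rational box around $u^\circ$ in the subspace $\{\Pi u=\Pi u^\circ\}$. If $u\in B$ and $u'$ is a minimizer nearest to $u$, then $u'\in V$, and (3.8) gives
$$\|u-u^\circ\|\le\|u-u'\|+C\|\Pi u'-\Pi u\|\le(1+C)\operatorname{dist}(u,\mathcal F^*).$$
The growth assumption completes the proof. ∎

### 3.3 Fast learning rates

Let $s>m$. For a rational box $B\subset\mathcal F$, the *model* $\mathcal M(B,\tau,A)$ consists of the functions $g$ on $B$ with $C^s$ norm at most $A$ that have a point $u_g\in B$ such that:

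- $u_g$ is at distance at least $1/A$ from the relative boundary of $B$;
- $g(u_g)=0$ and $g(u)\ge\|u-u_g\|^m/A$ on $B$;
- the Taylor polynomial of $g$ at $u_g$ belongs to $\mathcal K(\tau,A)$.

By the Arzelà–Ascoli theorem and Lemma 3.1(a), each model is compact in the uniform norm. The second condition makes $g\mapsto u_g$ continuous. Enumerate the models once and for all. For measurability, all choices below are made in a fixed countable dense subset of the model.

**Step 1.** Say that $g\in\mathcal M(B,\tau,A)$ *fits* if, for all $u,v\in B$ and $f\in\mathcal F$,
$$|\hat\Delta(u,v)-g(u)+g(v)|\le2\epsilon(\|u-v\|+\epsilon),\qquad \hat\Delta(u_g,f)\le\sqrt\epsilon.$$
Select the first model with a fitting member $g_1$, and put $u_1=u_{g_1}$.

**Step 2.** Let $w=\eta^{1/(s-1)}$, $p=\dim B$ and $\Gamma=\{0,\dots,q\}^p$. For each $\xi\in\Gamma$, estimate $R(u_1+w\xi)-R(u_1)$ from the second half of the sample by a median of means $\hat D_\xi$ with $\lceil8\log(2|\Gamma|/\delta)\rceil$ blocks. Among members of the selected model with $\|u_g-u_1\|<w$, let $g_2$ minimize
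$$\max_{\xi\in\Gamma}|g(u_1+w\xi)-g(u_1)-\hat D_\xi|$$
to within $w^s$. Return $\hat f=u_{g_2}$.

If an instruction cannot be carried out, return any hypothesis. The estimator uses $r,s,m,\delta$ and no other information about $P$.

**Theorem 3.2.** *Under Assumptions 2.1–2.3 with $s>m$, there is a constant $C_P$ such that for all $n$ and all $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C_P\Big(\frac{\log(1/\delta)}n\Big)^{\alpha\kappa}.$$
*Assumption 2.2 is needed only for $f\in U$.*

*Proof.* Since $\mathcal E$ is bounded, we may assume that $\nu$ is smaller than a constant depending on $P$. We work on the event (3.3).

By Lemma 3.3, whose proof uses growth only on $U$, some model contains the restriction of $\mathcal E$ to its box. Let $\mathcal M$ be the first such model, $g^\circ$ this restriction, and $u^\circ=u_{g^\circ}$. All members sufficiently close to $g^\circ$ fit.

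Conversely, a fitting member $g$ of any model satisfies $\mathcal E(u_g)=O(\sqrt\epsilon)$ and
$$|g(u)-g(v)-\mathcal E(u)+\mathcal E(v)|\le3\epsilon(\|u-v\|+\epsilon).\tag{3.10}$$
Taking $v=u_g$ shows that $g$ is uniformly within $O(\sqrt\epsilon)$ of $\mathcal E$. By compactness, each of the finitely many models preceding $\mathcal M$ is at positive distance from the corresponding restriction of $\mathcal E$. So Step 1 selects $\mathcal M$ for small $\nu$. If $p=0$, the output is a minimizer, so assume $p\ge1$.

From (3.10),
$$\frac2A\|u_1-u^\circ\|^m\le g^\circ(u_1)+g_1(u^\circ)\le3\epsilon(\|u_1-u^\circ\|+\epsilon).$$
Thus $\|u_1-u^\circ\|=O(\epsilon^{1/(m-1)})$, which is $o(w)$ because $s>m$. In particular, members close to $g^\circ$ compete in Step 2. Also $u_1+w\Gamma\subset B$ for small $w$.

Conditionally on the first half of the sample, Lemma 2.1 shows that with probability at least $1-\delta/2$ every $\hat D_\xi$ has error $O(w\eta)=O(w^s)$. On this event, $g^\circ-g_2$ is constant up to $O(w^s)$ on $u_1+w\Gamma$.

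Let $T$ and $\tilde T$ be the Taylor polynomials of $g^\circ$ and $g_2$ at their zeros, and put $z=\hat f-u^\circ$, so that $\|z\|\le2w$. For $\|y\|=O(w)$,
$$T(y)-\tilde T(y-z)=(g^\circ-g_2)(u^\circ+y)+O(w^s).$$
A polynomial of degree at most $q$ is determined by its values on $\Gamma$. By rescaling and equivalence of norms, the left side is therefore constant up to $O(w^s)$ on $\|y\|\le2w$. This constant is itself $O(w^s)$, because $g^\circ-g_2$ is nonpositive at $u^\circ$ and nonnegative at $\hat f$. Hence Theorem 3.1 applies.

Since $s>m$, the polynomial $T$ inherits growth of order $m$ from $g^\circ$. Lemma 3.1(c) gives $N=p$ and $2\le d_i\le\bar m$. By (3.5),
$$\mathcal E(\hat f)=T(z)+O(\|z\|^s)=O\Big(\max_{2\le d\le\bar m}w^{d(s-d+1)}\Big).$$
The exponent is concave in $d$, so it is smallest at $d=2$ or $d=\bar m$. Its minimum is $(s-1)\kappa$, and $w^{(s-1)\kappa}=\eta^\kappa$. ∎

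When the minimizers have different orders, the theorem can thus be applied at the most favorable one.

The range $s\le m$ is covered by a standard comparison argument. Starting from any hypothesis $f$, move to a point $f'\in\mathcal F_\nu$ whenever $\hat\Delta(f,f')>2\epsilon(\|f-f'\|+\epsilon)$, making at most $|\mathcal F_\nu|$ moves. Call the final point $\check f$.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, for small $\nu$ and on the event (3.3), the risk of $\check f$ is at most that of the starting point, and*
$$\mathcal E(\check f)\le C(L,c,m)\,\epsilon^{m/(m-1)}.$$

*Proof.* Each move strictly decreases the risk, so the procedure ends at a point with no available move. Compare this point with the net point nearest to its nearest minimizer. Since $\nu\le\epsilon^2$,
$$\mathcal E(\check f)\le3\epsilon\operatorname{dist}(\check f,\mathcal F^*)+C\epsilon^2\le3\epsilon\,(\mathcal E(\check f)/c)^{1/m}+C\epsilon^2.$$
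Solving this inequality gives the claim. ∎

### 3.4 Optimality of the rates

**Theorem 3.3.** *Fix $D,r,s,m$ and a positive sequence $a_n\to0$. There is a loss on $\mathcal F=[-1,1]^D$ such that, for every sequence of possibly randomized estimators $\hat f_n$, some distribution satisfying Assumptions 2.1–2.3, with a unique minimizer, has*
$$\limsup_{n\to\infty}\mathbb P\big[\mathcal E(\hat f_n)\ge a_nn^{-\alpha\kappa}\big]\ge\tfrac14.$$

*Proof.* We may assume $s\ge m$, since raising $s$ to $m$ leaves $\kappa$ unchanged. We may also assume $D=1$, and add the squares of the other coordinates to the loss afterwards.

If $s=m$, put $d=m$. If $s>m$, choose $d\in\{2,\bar m\}$ to minimize $d(s-d+1)$. In both cases $d\le m$ and $\kappa=d(s-d+1)/(s-1)$.

*The risks.* Let $n_j$ be positive integers with $n_{j+1}\ge2n_j$, to be chosen below, and set
$$w_j=8^{-j}n_j^{-\alpha/(s-1)},\qquad h_j=w_j^{s-d+1}\le w_j.$$
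For a sign sequence $\sigma$, put $t_j=\sum_{i\le j}\sigma_ih_i$, with $t_0=0$ and limit $t_\infty$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Define
$$\Delta_j(f)=\chi\Big(\frac{f-t_{j-1}}{w_j}\Big)\big(|f-t_j|^d-|f-t_{j-1}|^d\big),\qquad R_\sigma(f)=|f|^d+\sum_{j\ge1}\Delta_j(f).$$
With $\theta_j=w_j^{s-d}$, we have $\Delta_j(t_{j-1}+w_jx)=w_j^sG_j(x)$, where
$$G_j(x)=\chi(x)\,\frac{|x-\sigma_j\theta_j|^d-|x|^d}{\theta_j}.$$
The $G_j$ are uniformly bounded in $C^s$: either $s=d$ and $\theta_j=1$, or the fraction is a polynomial with bounded coefficients. Consequently the series converges with $q$ derivatives, $\operatorname{Lip}(\Delta_j)\le Cw_j^{s-1}$, and the $\Delta_j^{(q)}$ have bounded $(s-q)$-Hölder constants.

Let $I_j=[t_{j-1}-3w_j,t_{j-1}+3w_j]$. Since $h_j+3w_{j+1}\le2w_j$, the cutoff in $\Delta_j$ equals $1$ on $I_{j+1}$. The sum therefore telescopes, and
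$$R_\sigma(f)=|f-t_{j-1}|^d+\Delta_j(f)\qquad\text{on }I_j\setminus I_{j+1}.\tag{3.11}$$
Outside $I_1$, $R_\sigma(f)=|f|^d$.

*Smoothness.* The set $I_j\setminus I_{j+1}$ consists of two intervals with lengths between $w_j$ and $6w_j$. On each of these pieces, and on the two outer pieces, the continuous function $R_\sigma^{(q)}$ has a bounded Hölder constant. An interval $[x,y]$ meets at most two pieces partially, and the pieces it contains have geometrically decaying lengths. Summing over pieces gives
$$|R_\sigma^{(q)}(x)-R_\sigma^{(q)}(y)|\le C|x-y|^{s-q}.$$

*Growth.* By (3.11), for $f\ne t_\infty$ the value $R_\sigma(f)$ is a convex combination of terms $|f-t_i|^d$. Each term with positive weight has $|f-t_i|\ge2w_{i+1}\ge|t_i-t_\infty|$. Therefore
$$R_\sigma(f)\ge\big(|f-t_\infty|/2\big)^d,\qquad R_\sigma(t_\infty)=\lim_j|t_\infty-t_j|^d=0.\tag{3.12}$$
Since $d\le m$, Assumption 2.2 holds.

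*The distributions.* An observation is a finite string of signs. Under $P_\sigma$, it is $(\sigma_1,\dots,\sigma_j)$ with probability $1/(4n_j)$, and is empty with the remaining probability. A string of length $j$ determines $\Delta_j$, and we give it the loss $|f|^d+4n_j\Delta_j(f)$. The empty string has loss $|f|^d$. The risk is then $R_\sigma$. Assumption 2.1 holds because the Lipschitz constant of the loss has $L^r$ norm at most
$$d+C\sum_j(4n_j)^\alpha w_j^{s-1}<\infty.$$

*Testing.* Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Couple their samples of size $n_j$ by using the same string lengths. With probability at least $1/2$, all lengths are below $j$, and the samples coincide. The two minimizers are $2h_j$ apart. By (3.12), a common output has excess risk at least
$$(h_j/2)^d=c_jn_j^{-\alpha\kappa}$$
under one of the two distributions, where $c_j>0$ does not depend on the choice of the $n_i$.

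Choose $n_j$ so large that $a_{n_j}\le c_j$. Averaged over uniformly random $\sigma$, the probability in the theorem is then at least $1/4$ at every $n=n_j$. The reverse Fatou lemma gives a single $\sigma$ for which its upper limit is at least $1/4$. ∎

### 3.5 Comparison to related work

With power $\gamma=2/m$, the exponents proved by Dinh et al. (2016) are below $m/(2m-2)$, and approach it as the envelope acquires more moments. For convex problems, this limiting exponent is attained by stochastic approximation and by ERM (Juditsky and Nesterov, 2014; Liu et al., 2018). Watanabe (2010) found the same exponent, $2/3$, for Bayesian learning at a quartic minimum. Theorem 3.2 strictly exceeds it whenever $r=2$ and $s>m>2$.

The upper bounds just cited are uniform over distributions with given constants. Theorem 3.2 is not, and cannot be: for even $m$, the smooth risks $f^m\pm n^{-1/2}f$ cannot be reliably distinguished when the linear coefficient is observed with Gaussian noise. The gain is a form of superefficiency, like the gap between pointwise and minimax rates for finite mixtures (Heinrich and Kahn, 2018).

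The closest analysis is that of Zhu et al. (2016). For one-dimensional convex problems, they show that beating the usual rate at one function costs a logarithmic factor at nearby functions. Our theorems determine how much can be gained at all risks of a given smoothness simultaneously. Starting Proposition 3.1 from $\hat f$ keeps this gain and also retains the uniform Bernstein rate up to logarithms.

Several ideas are borrowed. The elimination step is modeled on maximal contact and coefficient ideals in resolution of singularities (see Bierstone and Milman, 1997), and is related to deflation (Leykin et al., 2006). What we add is the perturbation estimate of Theorem 3.1. Lemma 3.3 is a finite-smoothness relative of Thom's (1967) theorem on smooth points of zero sets. Selection among countably many closed hypotheses goes back to Cover (1973) and Dembo and Peres (1994). The final step of Theorem 3.3 is the usual one for individual lower bounds (Antos and Lugosi, 1998).

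## 4 Application: $k$-means clustering with a degenerate Hessian

Let $X$ take values in $\mathbb R^d$, and let $\mathcal F=[-\rho,\rho]^{dk}$ be the set of codebooks $C=(y_1,\dots,y_k)$. We use the loss
$$\ell(X,C)=\min_i\|X-y_i\|^2-\|X\|^2.$$
The subtraction does not affect excess distortion and allows infinite variance.

The fast rates of Levrard (2013) and Dinh et al. (2016) rely on a positive definite Hessian, as in Pollard (1982). With two moments and no such condition, robust methods give rates of order $n^{-1/2}$ (Klochkov et al., 2021). Singular Hessians are known to slow down empirical $k$-means (Serinko and Babu, 1992).

**Theorem 4.1.** *Let $\mathbb E\|X\|^r<\infty$ for some $r\in(1,2]$, and let $s>m\ge2$. Suppose that the growth inequality of order $m$ holds near an optimal codebook $C^*$ in the interior of $\mathcal F$, and that one of the following holds:*

(i) *$d=1$, the centers of $C^*$ are distinct, and $X$ has a $C^{s-2}$ density near the midpoints of consecutive centers;*

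(ii) *the centers of $C^*$ are affinely independent, $s$ is an integer, and $X$ has a density $p$ with continuous derivatives satisfying $|\partial^\mu p(x)|\le K(1+\|x\|)^{-d-r-|\mu|}$ for $|\mu|\le s-1$.*

*Then the estimator of Section 3.3 has excess distortion at most $C_P(\log(1/\delta)/n)^{\alpha\kappa}$ with probability at least $1-\delta$. For $r=2$ and $s\ge m+1$, this is $C_P\log(1/\delta)/n$.*

*Proof.* The loss is $2(\|X\|+\rho\sqrt d)$-Lipschitz in $C$, which gives Assumption 2.1. Near $C^*$ the boundaries of the Voronoi cells $V_i(C)$ have probability zero, so
$$\nabla_{y_i}R(C)=2\int_{V_i(C)}(y_i-x)\,dP(x).$$
By Theorem 3.2, it suffices to show that this gradient is $C^{s-1}$. In case (i), the finite endpoints of the cells are the midpoints, and integration gains one derivative.

In case (ii), the affine functions $\|x-y_i\|^2-\|x-y_k\|^2$, $i<k$, have linearly independent gradients. Completing them to a coordinate system writes each $V_i(C)$ as the image of a fixed cone under an invertible affine map that depends smoothly on $C$. After this change of variables, the derivatives of the integrand in $C$, up to order $s-1$, are $O((1+\|x\|)^{1-d-r})$. This bound is integrable, so we may differentiate under the integral. ∎

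The improvement over ERM can be almost a factor $\sqrt n$. The following example is constructed in the Appendix.

**Proposition 4.1.** *Let $d=1$, $k=2$, $\rho>1$, and let $m\ge4$ be even. There is a source with polynomial tails that satisfies the hypotheses of Theorem 4.1 with $r=2$ and $s=m+1$, and for which $n^{m/(2m-2)}\mathcal E(\hat C^{\mathrm{ERM}}_n)$ converges in distribution to an almost surely positive limit.*

## 5 Discussion and future work

At a fixed distribution, the Bernstein power $2/m<1$ determines the best exponent precisely when the risk is assumed to have at most $m$ derivatives. With $m+1$ derivatives, the best rate is the same as at a nondegenerate minimum. Heavy tails enter only through the factor $1-1/r$ in the exponent, and the dimension enters only through the constants.

Several questions remain. Our estimator searches through a countable list of models, so we claim neither computational efficiency nor moderate constants. It requires $s$, $m$ and $r$, and the cost of adapting to them is open. For $s\le m$, our upper and lower bounds differ by a logarithmic factor. Finally, Theorem 3.3 concerns general losses satisfying Assumption 2.1, and a particular loss such as that of $k$-means may need less smoothness.

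## Appendix

*Proof of Lemma 3.1.* (a) Where the pivot is nonzero, the coefficients of $\phi$ and of the $c_{a,j}$ are continuous functions of the coefficients of the current family. The type bounds their degrees. Each requirement on a run, including the stopping rule, says that certain coefficients vanish or that a pivot has absolute value at least $1/A$. These are closed conditions. Induction on the steps gives compactness, and continuity gives the bounds.

(b) After $i$ steps, the member with mark $0$ is the restriction of $T$ to the graph $\{x_1=\dots=x_i=0\}$, written in the remaining variables. When the run stops, this member is $T\circ\Phi$, and its order exceeds $m$.

(c) As long as a variable remains, this restriction is at least $c'\|v\|^m$ near $v=0$. Its order is thus at most $m$. It is also even, because the polynomial is nonnegative near $0$. So the family has order at most $\bar m$, and the run continues. ∎

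*Proof of Lemma 3.2.* Let $M=|\mathcal F_\nu|=O(\nu^{-D})$, and let $\pi$ be a nearest-point projection onto the net. Define $\hat\Delta(f,f')$ as the median of means of $\ell(\pi f)-\ell(\pi f')$ with $b=\lceil8\log(2M^2/\delta)\rceil$ blocks. Then $b/n=O(\nu\log(1/\nu))$. By Lemma 2.1 and a union bound, with probability at least $1-\delta/2$, the left side of (3.3) is everywhere at most
$$CL\big(\nu\log(1/\nu)\big)^\alpha(\|f-f'\|+2\nu)+2L\nu.$$
As $\nu\to0$, we have $(\nu\log(1/\nu))^\alpha=o(\epsilon)$ and $\nu\le\eta^2=o(\epsilon^2)$. This proves (3.3). ∎

*Proof of Proposition 4.1.* Let $\lambda(\theta)=(1+\sinh^m\theta)^{-a}$. The first two derivatives of $\log\lambda$ are uniformly $O(a)$. We can therefore choose $0<a<1/m$ so that $|\lambda'|,|\lambda''|\le\lambda/2$. The function
$$Q(\theta)=\lambda\sinh\theta-\lambda'\cosh\theta$$
is odd, satisfies $Q'=(\lambda-\lambda'')\cosh\theta>0$, and has order $e^{(1-am)\theta}$ as $\theta\to\infty$.

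Let $\Theta$ have density $1/(2\cosh^2\theta)$ and put $X=Q(\Theta)$. Then $X$ has a smooth positive density and polynomial tails of index $2/(1-am)>2$.

Since $(\lambda/\cosh)'=-Q/\cosh^2$, we have $\mathbb E[X1_{\{\Theta>\theta\}}]=\lambda/(2\cosh\theta)$. For $t=Q(\theta)$, this gives
$$H(\theta):=\mathbb E|X-t|=\frac{\lambda}{\cosh\theta}+Q\tanh\theta=\lambda\cosh\theta-\lambda'\sinh\theta,$$
and hence $H^2-Q^2=\lambda^2-\lambda'^2$. The codebook $(t-h,t+h)$, $h\ge0$, has distortion $\mathbb E(|X-t|-h)^2$. With $v=h-H(\theta)$, its excess distortion is therefore
$$\mathcal E=v^2+1-\lambda^2+\lambda'^2=v^2+2a\theta^m+O(\theta^{m+2}).\tag{A.1}$$
The only ordered minimizer is $C^*=(-1,1)$, and $(\theta,v)$ are smooth coordinates near it. So the hypotheses of Theorem 4.1 hold.

By the uniform law of large numbers, the ordered ERM codebook $\hat C$ converges to $C^*$. Put
$$\zeta_C(x)=\big(2(y_1-x)1_{\{x\le t\}},\ 2(y_2-x)1_{\{x>t\}}\big),\qquad t=\tfrac12(y_1+y_2),$$
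so that $P\zeta_C=\nabla R(C)$. When $\hat C$ is interior, each of its centers is the empirical mean of its cell. Thus $P_n\zeta_{\hat C}=0$, where $P_n$ is the empirical measure.

The components of $\zeta_C$ form VC-subgraph classes with a square-integrable envelope, hence Donsker classes, and they are $L^2$-continuous in $C$. Asymptotic equicontinuity gives
$$\sqrt n\,\nabla R(\hat C)=-\sqrt n\,(P_n-P)\zeta_{C^*}+o_P(1).$$
The limit is a nondegenerate normal vector, because the two components of $\zeta_{C^*}$ are nonzero, centered and disjointly supported.

In the coordinates $(\theta,v)$, the gradient is $\big(2am\theta^{m-1}(1+o(1)),\,2v\big)$. It follows that $\hat v=O_P(n^{-1/2})$ and that $\sqrt n\,\hat\theta^{m-1}$ converges to a nondegenerate normal variable $G$. By (A.1), $n^{m/(2m-2)}\mathcal E(\hat C)$ converges in distribution to $2a|G|^{m/(m-1)}$. ∎
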